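# Optimal Lightweight Summaries for All Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The lightweight coresets of Bachem, Lucic and Krause summarize a data set by sampling points according to their distance from the mean. Their analysis covers Bregman divergences only when these are comparable to a quadratic form, which excludes the Kullback–Leibler (KL) divergence on the simplex. We remove this assumption and determine the optimal dependence on the accuracy $\varepsilon$ for every Bregman divergence. It is governed by one number $\beta\in[0,1]$, defined from two-point data sets. If $\beta>0$, a lightweight sample of $dk\log(2k)\,\varepsilon^{-\max\{2,1/\beta\}-o(1)}$ points and one repair pass suffice. No distributed protocol achieves a better exponent, however many rounds it uses. If $\beta=0$, every protocol needs communication exponential in $k$. The KL divergence has $\beta=1$ and admits summaries of size $O(dk\log(2k)/\varepsilon^2)$ with no condition on the data. The Itakura–Saito divergence has $\beta=0$.

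## 1 INTRODUCTION

Large clustering problems are often solved on a small weighted summary of the data. Bachem et al. [2] showed that for $k$-means such a summary can be very cheap. Two parallel passes give a sample whose optimal clustering is optimal for the full data up to an $\varepsilon$ fraction of the variance.

Word histograms, counts and spectra are usually clustered with other Bregman divergences. The published coreset constructions for these divergences, including that of [2], assume *$\mu$-similarity*: the divergence must be within a factor $1/\mu$ of a squared Mahalanobis distance. Their sizes grow with $1/\mu$, and for KL they become vacuous as soon as a histogram has an empty bin. This leaves open which divergences admit small summaries, and whether sampling by divergence from the mean is the right way to build them.

**Our contributions.** We answer both questions. Specifically, we

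(i) associate a *contamination exponent* $\beta\in[0,1]$ with every Bregman divergence and compute it for the standard examples,

(ii) show that lightweight sampling with one repair pass needs a sample size with exponent $\max\{2,1/\beta\}$ in $1/\varepsilon$, without symmetry, a triangle inequality or bounds on the data,

(iii) prove that this exponent is optimal among all randomized distributed protocols, and that no polynomial bound is possible when $\beta=0$,

(iv) show that one spare center restores the exponent $2$ for every divergence, and

(v) derive summaries of polynomial size with relative error for KL.

## 2 BACKGROUND AND RELATED WORK

**Bregman clustering.** Let $F$ be strictly convex and twice continuously differentiable on an open convex set $\mathcal K\subseteq\mathbb R^d$. Its divergence is
$$D(x,q)=F(x)-F(q)-\langle\nabla F(q),x-q\rangle .$$
Data sets are finite multisets. A weighted set $A$ has total weight $|A|$, mean $\mu(A)$ and cost $\phi_A(Q)=\sum_x w(x)D(x,Q)$, where $D(x,Q)=\min_{q\in Q}D(x,q)$. We write $\mathrm{OPT}(A)$ for the least cost of at most $k$ centers. Weighted sets are added and scaled through their weights, and $[x]$ is the point $x$ with weight one.

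The *Bregman information* of $A$ is $I(A)=\phi_A(\mu(A))$. Banerjee et al. [3] observed that
$$\phi_A(q)=I(A)+|A|\,D(\mu(A),q).\tag{1}$$
Hence $I(A)=\min_q\phi_A(q)$ is homogeneous, nondecreasing and concave in the weights, and
$$I(A+B)=I(A)+I(B)+I\big(|A|[\mu(A)]+|B|[\mu(B)]\big).\tag{2}$$

**The lightweight guarantee.** Let $X$ have $n$ points, mean $\mu$ and information $\Phi=I(X)>0$. We call a set $Q$ of at most $k$ centers *$\varepsilon$-accurate* if
$$\phi_X(Q)\le \mathrm{OPT}(X)+\varepsilon\Phi .$$
Bachem et al. [2] obtain $O(\varepsilon)$-accurate centers from a weighted subset $C$ that satisfies $|\phi_X(Q)-\phi_C(Q)|\le\frac\varepsilon2(\phi_X(Q)+\Phi)$ for all $Q$.

This route is closed for KL, as an example in the style of Har-Peled [13] shows. Let $F(x)=\sum_l x_l\ln x_l$ and $x_i=(4^i,4^{-i})$ for $i\le n$. For $Q=\{(e^{-T4^{-j}},1),(1,e^{-T4^{j}})\}$ we have $D(x_i,Q)/T\to4^{-|i-j|}$ as $T\to\infty$. With $\varepsilon\le1$, the inequality forces $\sum_iw_i4^{-|i-j|}\in[\frac12,\frac52]$ for every $j\le n$. So all weights are at most $\frac52$, and $C$ must contain one of any three consecutive points. We therefore aim directly at accurate centers.

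**Summaries for Bregman clustering.** Ackermann and Blömer [1], Feldman et al. [12] and Lucic et al. [17] construct coresets under $\mu$-similarity. The lightweight bound of [2] is $O(dk\log k/(\mu\varepsilon)^2)$, and Chhaya et al. [8] give online versions. Without $\mu$-similarity, Chaudhuri and McGregor [6] obtain an $O(\log n)$-approximation for KL by comparison with the Hellinger distance.

**Other related work.** Strong Euclidean coresets need $\Omega(k/\varepsilon^2)$ points [9], and Chen et al. [7] bound communication in terms of $k$ and the number of machines. Neither result bounds the dependence of interactive protocols on $\varepsilon$. Our analysis uses the known ideas of discarding costly points [5, 11] and of integrating relative deviation bounds over level sets [10]. One lower bound uses the spectrum of the matrix $(|\langle x,s\rangle|)$ on the cube, an idea of Li, Wang and Woodruff [16].

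## 3 THE CONTAMINATION EXPONENT

A sample misses rare points, and each of them must eventually join some cluster. The following quantity measures the damage this can do.

**Definition 1.** For $x\ne z$ and $t>0$, let $g_{x,z}(t)=I([x]+t[z])$. The *contamination modulus* and *exponent* of $F$ are
$$\omega(t)=\sup_{x\neq z}\frac{g_{x,z}(t)}{D(x,z)},\qquad \beta=\lim_{t\to0}\frac{\log\omega(t)}{\log t}.$$

The modulus is nondecreasing, and concavity gives $\omega(ct)\le c\,\omega(t)$ for $c\ge1$. Moreover $t/(1+t)\le\omega(t)\le1$. For the upper bound, use $z$ as the center. For the lower bound, let $z\to x$ along a direction of positive curvature. The modulus does not change if $F$ is replaced by a *direct sum* $F(x_1)+\dots+F(x_r)$ of copies of itself.

**Lemma 1.** *If $|S|\le|A|$ and $0<u\le1$, then*
$$I(A+uS)-I(A)\le4\omega(u)\big(I(A+S)-I(A)\big).$$

*Proof.* Let $x=\mu(A)$, $z=\mu(A+S)$ and $\Delta=I(A+S)-I(A)$. Applying (2) to $A+uS=(1-u)A+u(A+S)$ and using monotonicity gives
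$$I(A+uS)-I(A)\le u\Delta+|A|\,\omega(2u)D(x,z).$$
By (1), $I(A+S)\ge\phi_A(z)=I(A)+|A|D(x,z)$, so $|A|D(x,z)\le\Delta$. Finally, $u+\omega(2u)\le4\omega(u)$. □

Taking $A=[x]$ and $S=v[z]$ shows that $4\omega$ is submultiplicative on $(0,1]$. By Fekete's lemma, the limit $\beta\in[0,1]$ exists and
$$u^\beta/4\le\omega(u)\le u^{\beta-o(1)}\qquad(u\to0).\tag{3}$$

To state our main result, we define a *protocol*. The data are split between two machines with shared randomness and unlimited computing power. After any number of rounds, both must know a set of centers that is $\varepsilon$-accurate with probability at least $3/4$.

**Theorem 1.** *Let $F$ have exponent $\beta$, and let $\rho=\max\{2,1/\beta\}$.*

*(a) If $\beta>0$, Algorithm 1 with an exact solver returns $\varepsilon$-accurate centers with probability at least $1-\delta$ from*
$$m=\big(dk\log(2k)+\log\tfrac1\delta\big)\,\varepsilon^{-\rho-o(1)}$$
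*sampled points. If $\beta>\frac12$, the last factor is $O(\varepsilon^{-2})$. The hidden terms depend only on $\omega$.*

*(b) If $\beta>0$, then for every $\xi>0$ and all small $\varepsilon$, every protocol needs $\varepsilon^{-\rho+\xi}$ bits. This holds with $k=O(\log\frac1\varepsilon)$ and a direct sum of $O(\log^2\frac1\varepsilon)$ copies of $F$.*

*(c) If $\beta=0$, then for all large even $k$, every protocol needs $\Omega(2^{k/2})$ bits. This holds with $\varepsilon=\Theta(k^{-3})$ and a direct sum of $O(k^2)$ copies of $F$.*

Part (a) follows from Theorem 2, and parts (b) and (c) from Theorems 4 and 5. Thus $\rho$ cannot be improved even at the price of arbitrary polynomial factors in $d$ and $k$. In (b), points and multiplicities have descriptions of polylogarithmic length, so the bound also applies to the number of points transmitted.

**Examples.** Let $q_t=(x+tz)/(1+t)$ and $g=g_{x,z}$. Then $g'(t)=D(z,q_t)$ and $g(t)-tg'(t)=D(x,q_t)$. Since $g$ is bounded,
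$$g(u)=u\int_u^\infty D(x,q_t)\,t^{-2}\,dt.\tag{4}$$

*Divergences convex in the second argument.* Here $D(x,q_t)\le\frac t{1+t}D(x,z)$. So (4) gives $\omega(u)\le u\ln(1+1/u)$, and $\beta=1$. This covers the Mahalanobis, KL, Poisson, Bernoulli and von Neumann divergences, with absolute constants.

*Tweedie divergences.* Let $F(x)=-x^p$ with $0<p<1$. We have $D(x,q)=(q-x)^2\int_0^1sF''(x+s(q-x))\,ds$ and $x+\lambda s(z-x)\ge\lambda(x+s(z-x))$ for $\lambda\in(0,1]$. Hence $D(x,x+\lambda(z-x))\le\lambda^pD(x,z)$, and (4) gives $\omega(u)\le u^p/(1-p)$. Taking $z=1$ and $x\to0$ gives $\omega(u)\ge(u^p-u)/(1-p)$. So $\beta=p$, and every exponent $\rho\geq2$ occurs.

*Itakura–Saito divergence.* Let $F(x)=-\ln x$, $z=1$ and $x\to0$. Both $g(u)$ and $D(x,z)$ equal $\ln(1/x)+O_u(1)$. So $\omega\equiv1$ and $\beta=0$.

## 4 CONSTRUCTION OF THE SUMMARY

We keep the sampling distribution of [2], written with the divergence itself:
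$$\pi(x)=\frac1{2n}+\frac{D(x,\mu)}{2\Phi}.$$
For a weighted set $S$ of data points, let $\pi(S)=\sum_{x\in S}w(x)\pi(x)$. Then $|S|\le2n\pi(S)$ and $\phi_S(\mu)\le2\Phi\pi(S)$.

Centers computed on a sample can have arbitrarily large cost on $X$, so we repair them. Given a weighted set $Z$, centers $Q$ and outliers $S\subseteq Z$, the procedure $\mathrm{Repair}(Z,Q,S)$ splits $Z\setminus S$ by nearest center into nonempty clusters $A_j$. It adds to $A_j$ the share $S_j=\frac{|A_j|}{|Z\setminus S|}S$ of the outliers and returns the means $\mu(A_j+S_j)$. Its *value* is $v=\sum_jI(A_j+S_j)$. If $S=Z$, it returns $\mu(Z)$ with value $I(Z)$. In both cases the returned centers $Q'$ satisfy
$$\phi_Z(Q')\le v\le\phi_Z(\mu).\tag{5}$$

Outliers are chosen by their normalized cost. Define
$$f_Q(x)=\frac{D(x,Q)}{\Phi\,\pi(x)},\qquad P_Z(t)=\pi(\{x\in Z:f_Q(x)>t\}),$$
so that $\phi_Z(Q)=\Phi\int_0^\infty P_Z(t)\,dt$.

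**Algorithm 1** Sample, solve and repair

1. Draw $m$ independent points from $\pi$, each with weight $1/(m\pi(x))$. Call the result $C$.
2. Compute at most $k$ centers $Q$ on $C$ with any solver.
3. For $i=0,\dots,\lceil\log_2m\rceil$, let $\tau_i=\min\{t\ge0:P_C(t)\le2^{-i}\}$ and run $\mathrm{Repair}(X,Q,\{f_Q>\tau_i\})$.
4. Return the repaired centers $Q'$ of smallest value.

**Distributed implementation.** Step 1 takes two passes, as in [2]. Step 3 takes one more, comparable to a Lloyd iteration. Each machine reports a count and a vector sum for every pair of a center and an interval between thresholds. These $O(k\log m)$ vectors determine all candidates. They also rank them, since $v=\sum_xF(x)-\sum_j|A_j+S_j|F(\mu(A_j+S_j))$. The modulus enters only through the choice of $m$.

## 5 ANALYSIS

The following guarantee holds for all center sets at once, so it also applies to approximate solvers.

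**Theorem 2.** *Suppose $\omega(u)\le Lu^b$ on $(0,1]$, where $L\ge1$, $0<b\le\frac34$ and $b\neq\frac12$. Let $\varepsilon,\delta\in(0,\frac12)$ and*
$$m\ge c_b\big(dk\log(2k)+\log\tfrac1\delta\big)\cdot\begin{cases}(L/\varepsilon)^2,&b>\frac12,\\ (L/\varepsilon)^{1/b}\log(L/\varepsilon),&b<\frac12,\end{cases}$$
*where $c_b$ depends only on $b$. With probability at least $1-\delta$, we have $\mathrm{OPT}(C)\le\mathrm{OPT}(X)+\varepsilon\Phi$, and for every choice of $Q$ in step 2,*
$$\phi_X(Q')\le\phi_C(Q)+\varepsilon\Phi .$$

*Proof.* We first bound the price of a repair. We then compare the level sets of $f_Q$ on $X$ and $C$, and find a threshold at which the discarded cost pays for the repair.

**Lemma 2.** *If $\pi(Z)=1$, $|Z|\ge n/2$ and $\pi(S)\le p$ with $p>0$, then $\mathrm{Repair}(Z,Q,S)$ has value at most $\phi_{Z\setminus S}(Q)+72\,\omega(p)\Phi$.*

*Proof.* If $p>\frac18$, then $\omega(p)\ge\frac19$ and the claim follows from (5). Otherwise let $u=8p$. Since $|S|\le2pn$ and $|Z\setminus S|\ge n/4$, we have $|S_j|\le u|A_j|$. Lemma 1, applied to $A_j$ and $S_j/u$, gives
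$$I(A_j+S_j)-I(A_j)\le4\omega(u)\big(\phi_{A_j}(\mu)+\phi_{S_j}(\mu)/u\big).$$
The right sides sum to at most $4\omega(8p)(2\Phi+\Phi/4)\le72\omega(p)\Phi$. Also $\sum_jI(A_j)\le\phi_{Z\setminus S}(Q)$. □

We use the following sampling theorem.

**Theorem 3 (Li et al. [15]).** *Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension $V$ on a finite probability space. Let $\alpha,\delta\in(0,1)$ and $\nu\in(0,\frac12]$. For an absolute constant $c$, draw at least $\frac c{\alpha^2\nu}(V\log\frac1\nu+\log\frac1\delta)$ independent samples. With probability at least $1-\delta$, the true mean $a$ and empirical mean $\hat a$ of every function in $\mathcal F$ satisfy $|a-\hat a|\le\alpha(a+\hat a+\nu)$.*

Each set $\{f_Q>t\}$ is an intersection of at most $k$ halfspaces in the variables $(x,F(x),\pi(x))$. These sets have VC dimension $O(dk\log(2k))$ [4]. For a large absolute constant $c$, put
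$$\gamma=\frac cm\big(dk\log(2k)+\log\tfrac1\delta\big),\qquad\alpha_i=\sqrt{i2^i\gamma}.$$
Let $\ell$ be the largest index with $\alpha_\ell\le\frac13$. Then $1\le\ell\le\log_2m$ and $2^{-\ell}=O(\gamma\log\frac1\gamma)$.

For each $i=1,\dots,\ell$, apply Theorem 3 to the indicators of these sets with $\alpha_i$, $\nu=2^{-i}$ and failure probability $\delta2^{-i-1}$. With probability at least $1-\delta/2$, for all $Q$, $t$ and $i\le\ell$,
$$\min\{P_X(t),P_C(t)\}\le2^{1-i}\quad\Longrightarrow\quad|P_X(t)-P_C(t)|\le8\alpha_i2^{-i}.\tag{6}$$
We always have $\pi(C)=1$. Hoeffding's inequality gives $|C|\ge n/2$ except with probability $e^{-m/8}\le\delta/2$. Assume both events, so that Lemma 2 applies to $X$ and to $C$.

Let $(Y,Z)$ be either $(C,X)$ or $(X,C)$, and fix $Q$. Put $\tau_i=\min\{t\ge0:P_Y(t)\le2^{-i}\}$ and $K=3200L$. Let $j\le\ell$ be the largest index such that $\tau_i\le K2^{(1-b)i}$ for all $i\le j$. It exists because $\tau_0=0$. We repair on $Z$ with $S=\{f_Q>\tau_j\}$.

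On $[\tau_{i-1},\tau_i)$ we have $P_Y\le2^{1-i}$. Hence (6) gives
$$\frac{\phi_{Z\setminus S}(Q)}\Phi\le\int_0^{\tau_j}P_Z\le\int_0^{\tau_j}P_Y+8K\sum_{i=1}^\ell\alpha_i2^{-bi}.$$
It also gives $\pi(S)\le4\cdot2^{-j}$, which is trivial for $j=0$. By Lemma 2, the repair adds at most $288L2^{-bj}\Phi$.

If $j<\ell$, the unused part of $\int P_Y$ covers this amount:
$$\int_{\tau_j}^\infty P_Y\ge2^{-j-1}(\tau_{j+1}-\tau_j)\ge K2^{-bj}\,\frac{2^{1/4}-1}2\ge288L2^{-bj}.$$
So for every $j\le\ell$, the value $v$ of the repair satisfies
$$\frac{v-\phi_Y(Q)}\Phi\le288L2^{-b\ell}+8K\sqrt\gamma\sum_{i=1}^\ell\sqrt i\,2^{(1/2-b)i}.$$
The right side is $O_b(L\sqrt\gamma)$ for $b>\frac12$. For $b<\frac12$ it is $O_b(L2^{-b\ell})=O_b(L(\gamma\log\frac1\gamma)^b)$. By the choice of $m$, it is at most $\varepsilon$.

Taking $(Y,Z)=(X,C)$ with $Q$ optimal for $X$ proves the first claim. Taking $(Y,Z)=(C,X)$ proves the second. □

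For KL, the proof also covers data with zero entries. Identity (1) remains valid, and the bound on $g_{x,z}$ extends by continuity. On a finite data set, each level set is unchanged when $\ln0$ is replaced by a sufficiently negative number.

## 6 LOWER BOUNDS FOR DISTRIBUTED PROTOCOLS

We reduce from set disjointness. The machines hold subsets $E_1,E_2$ of size $N/4$ of a universe of size $N$. Deciding with success probability $2/3$ whether they intersect takes $\Omega(N)$ bits [19]. In both reductions, the machines first apply a shared random permutation to the universe.

Suppose the constructed instances have $\Phi\le\bar\Phi$. Suppose also that, with probability $0.99$, $\mathrm{OPT}$ is at most a known threshold when the sets intersect and exceeds it by $4\varepsilon\bar\Phi$ when they do not. Then the machines can decide disjointness by evaluating $\varepsilon$-accurate centers, which takes $O(\log\frac1\varepsilon)$ further bits. It therefore suffices to construct such a gap.

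In this section $d$ is the number of copies of $F$. Each copy is restricted to a line segment and called a coordinate. By (1), optimal centers stay on these segments.

**Theorem 4.** *Let $\beta<\frac12$ and $\xi>0$. For large $r$, put $N=2^r$, $k=2r$, $d=2r^2+4r+1$ and $A=\lceil N^{1+\xi}\rceil$. Every protocol with $\varepsilon=A^{-\beta}/(512rd)$ uses $\Omega(N)$ bits.*

*Proof.* We build $N$ equally good clusterings, each of which can be spoiled by a single point.

*Scales.* By (3), some pair $x,z$ has $g_{x,z}(1/A)\ge A^{-\beta}D(x,z)/8$. Identify the segment from $x$ to $z$ with $[0,1]$, and normalize so that $D(0,1)=1$. The function $\sigma(t)=g_{x,z}(t)/t$ is nonincreasing, $t\sigma(t)$ is nondecreasing, and $\sigma(1)\le1$. We use two facts about a single coordinate.

- **(F1)** A cluster with at least $A$ zeros and at least $w$ ones costs at least $w\sigma(w/A)$.
- **(F2)** $D(0,c)\le1$ for $c\in[0,1]$, and $D(1,c)\le\sigma(t)$ for $c\in[t,1]$.

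The first is monotonicity of $I$. The second follows from monotonicity of $D$ along the segment and $tD(1,\frac t{1+t})\le g_{x,z}(t)$.

Let $G=\sigma(1/A)\ge A^{1-\beta}/8$. Let $W$ be the largest integer with $\sigma_0:=\sigma(W/A)\ge8rd$. Then $1\le W<A$, and maximality gives $\sigma_0\le16rd$. Put $\Lambda=4d\sigma_0$ and $a=W\sigma_0\ge G$. Lemma 1 and (3) give
$$\sigma(2N/A)\ge\frac G{8N\omega(1/(2N))}\ge(A/N)^{1-\beta}N^{-o(1)}.$$
Since $\Lambda$ is polynomial in $r$ and $\beta<\frac12$, for large $r$ we have
$$\sigma(2N/A)\ge6\Lambda,\qquad G\ge8\Lambda r^2\sqrt N.\tag{7}$$
The first inequality implies $2N<W$, and hence $12N\Lambda\le2N\sigma(2N/A)\le a$.

*The instance.* Take $r$ Boolean variables. The universe consists of their $N$ assignments, each viewed as a set of $r$ literals. There is one coordinate per literal, one special coordinate $\star$, two *tags* per variable and $r$ *private* coordinates per literal. Points are $0/1$ vectors, identified with their supports.

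- The *anchor* $P_l$ of a literal $l$ contains all literal coordinates except $l$, the tags of its variable and its private coordinates. It has multiplicity $A$.
- The *token* of a variable contains its tags and $\star$. It has multiplicity $W$.
- The *probe* of an assignment $s$ is $x_s=s\cup\{\star\}$. Machine $i$ holds one copy if $s\notin E_i$.

The first machine also holds the set $B$ of anchors and tokens. Let $\nu_s\in\{0,1,2\}$ be the multiplicity of $x_s$, whose average over $s$ is $\frac32$. The all-ones center shows that $\Phi\le\bar\Phi:=4rAd$.

For an assignment $t$, let $U_l=P_l\cup\{\star\}$ if $l\in t$, and $U_l=P_l$ otherwise. Then $x_s$ is contained in some $U_l$ if and only if $s\ne t$. Let $\mathcal Q_t$ consist of the center sets $(q_l)_l$ in which $q_l$ has entries in $[\frac W{4A},1]$ on $U_l$ and vanishes elsewhere. By (F2), every point contained in $U_l$ has divergence at most $\Lambda$ from $q_l$. Put $h_Q(s)=\min\{D(x_s,Q),\Lambda\}$ and
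$$V=\min_{Q\in\mathcal Q_t}\Big(\phi_B(Q)+\frac32\sum_sh_Q(s)\Big).$$
Exchanging opposite literals and their private coordinates is a symmetry of this expression, so $V$ does not depend on $t$.

To bound $V$, put each token with the anchor selected by $t$ and use the cluster means. Each token costs $a$ in coordinate $\star$ and at most $W$ in any other coordinate. Thus
$$V\le ra+rdW+\tfrac32N\Lambda\le(r+\tfrac14)a.\tag{8}$$

The function $D(x_s,q)$ is affine in $s\in\{0,1\}^r$, so there are only $2^{O(r^3)}$ sets $\{s:D(x_s,Q)>\tau\}$. Apply Hoeffding's inequality for sampling without replacement and a union bound. With probability $0.99$, the sum of $\nu_s-\frac32$ over each such set is at most $r^2\sqrt N$ in absolute value. Integrating over $\tau\in[0,\Lambda]$ and using (7), we get
$$\Big|\sum_s(\nu_s-\tfrac32)h_Q(s)\Big|\le G/8\quad\text{for all }Q.\tag{9}$$

*Intersecting sets.* If $t\in E_1\cap E_2$, then $x_t$ is absent. Every probe present costs at most $\Lambda$ under each $Q\in\mathcal Q_t$. By (9), $\mathrm{OPT}\le V+G/8$.

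*Disjoint sets.* Now every probe is present. Take an optimal partition that keeps equal points together. If two anchors share a cluster, their private coordinates cost at least $2ra$ by (F1).

Otherwise each cluster has exactly one anchor. A token placed with an anchor of its own variable costs at least $a$ in coordinate $\star$. A token placed elsewhere costs at least $2a$ in its tags. These charges fall on distinct pairs of a cluster and a coordinate. So either the cost is at least $(r+1)a\ge V+\frac34G$, by (8), or the tokens select an assignment $t$.

In the latter case, call a probe *misplaced* if it lies in the cluster of $P_l$ but is not contained in $U_l$. The number $j$ of misplaced probes, with multiplicity, is at least one because of $x_t$. By (F1) and (7), the coordinates outside the sets $U_l$ cost at least
$$\max\{G,\,j\sigma(2N/A)\}\ge G/2+j\Lambda.$$
Set the entries of each cluster mean outside $U_l$ to zero. Clusters have at most $3A$ points, so this gives some $Q\in\mathcal Q_t$. The coordinates inside the sets $U_l$ cost at least
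$$\phi_B(Q)+\sum_s\nu_sh_Q(s)-j\Lambda\ge V-G/8-j\Lambda.$$
In all cases $\mathrm{OPT}\ge V+3G/8$. The gap is $G/4\ge4\varepsilon\bar\Phi$. □

For $\beta=0$, this is Theorem 1(c). For $0<\beta<\frac12$, we have $\varepsilon=N^{-\beta(1+\xi)-o(1)}$, which gives Theorem 1(b). The remaining range is covered by a bound that holds for every divergence.

**Theorem 5.** *Let $d$ be large and odd, $N=2^{d-1}$ and $k=2$. For every $F$, every protocol with $\varepsilon=1/(24d^8\sqrt N)$ uses $\Omega(N)$ bits.*

*Proof.* On a short enough segment of positive curvature, $D$ is a multiple of the squared distance up to a factor arbitrarily close to one. Any Euclidean instance can be scaled into a product of such segments. It thus suffices to construct Euclidean instances with a gap of $8\varepsilon\bar\Phi$.

*A spectral bound.* The universe is the group $\Gamma=\{s\in\{\pm1\}^d:s_1=1\}$. The matrix $M=(|\langle x,s\rangle|)_{x,s\in\Gamma}$ is diagonalized by the characters of even degree. Its eigenvalues are $N$ times the corresponding Fourier coefficients of $|x_1+\dots+x_d|$. The coefficient of degree zero is at least one.

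For an even integer $z$, we have $\mathbb E[x_l|z+x_l|]=\mathbb E[\operatorname{sign}(z+x_l)]$. So the coefficients of degree $2i+2$ equal those of the majority function of degree $2i+1$. With $d=2h+1$, these have magnitude
$$\binom hi\binom{2h}{2i}^{-1}\binom{2h}h4^{-h}$$
by [18, Theorem 5.19]. Vandermonde's identity and log-concavity give $\binom{2h}{2i}\le d\binom hi^2$. Also $\binom hi\le2^h$ and $\binom{2h}h\ge4^h/d$. Therefore $\|M^{-1}\|\le d^2/\sqrt N$.

*The instance.* Machine $i$ computes
$$w_i=d^{-3}\sqrt N\,M^{-1}\big(\mathbf 1_{E_i}-\tfrac14\mathbf 1\big),$$
whose entries sum to zero. For a fixed unit vector $\psi$, we have $|\langle w_i,\psi\rangle|\le1$ except with probability $2(N+1)e^{-2d^2}$. To see this, apply Hoeffding's inequality to independent Bernoulli$(\frac14)$ indicators, and condition on their most likely sum $N/4$. Hence, with probability $0.99$, for all $i,x,s,l$,
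$$|w_i(x)|\le1,\qquad\Big|\sum_{y\in\Gamma}w_i(y)\operatorname{sign}\langle y,s\rangle\,y_l\Big|\le\sqrt N.\tag{10}$$

Machine $i$ holds the points $\pm x$ for $x\in\Gamma$, each with weight $1+w_i(x)$. The first machine also holds the set $B$ of the $2d$ points $\pm de_l$, each with weight $W=d^2N$. The weights are rational with a common denominator $2^{O(d^2)}$, so they can be scaled to multiplicities. Before scaling, the mean is zero, the total weight is $n=2d^3N+4N$, and $\Phi=2d^5N+4dN\le\bar\Phi:=3d^5N$.

*Optimal partitions.* Consider a split of $B$ whose smaller side has $t\ge1$ locations, $u$ of which are separated from their antipodes. Its cost is $I(B)-2d^3Wu/(t(2d-t))$. This is least when $u=t=d$, in which case the means are $\pm s$ for some $s\in\Gamma$. Every other split, including the trivial one, costs at least $dW$ more.

The points outside $B$ cost at most $8dN$ under $\{\pm s\}$. By (1), optimal centers therefore lie within $\sqrt{8N/W}\le3/d$ of some pair $\pm s$. For a cube point $x$, the squared distances to $s$ and $-s$ differ by at least $4$, and moving the centers changes them by $O(d^{-1/2})$. So an optimal partition splits the data by the sign of $\langle x,s\rangle$, and
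$$\mathrm{OPT}=\Phi-\frac4n\max_{s\in\Gamma}\|\Sigma_s\|^2,$$
where $\Sigma_s$ is the weighted sum of the points on the positive side.

By symmetry, $\Sigma_s=\kappa s+v_s$, where $\kappa\ge d^3N$ depends only on $d$ and $v_s=\sum_{x\in\Gamma}(w_1+w_2)(x)\operatorname{sign}\langle x,s\rangle\,x$. By construction and (10),
$$\langle v_s,s\rangle=d^{-3}\sqrt N\big(\mathbf 1_{E_1}(s)+\mathbf 1_{E_2}(s)-\tfrac12\big),\qquad\|v_s\|^2\le4dN.$$
Thus $\max_s\|\Sigma_s\|^2-\kappa^2d$ is at least $3\kappa d^{-3}\sqrt N$ if the sets intersect, and at most $\kappa d^{-3}\sqrt N+4dN$ otherwise. The difference exceeds $N^{3/2}$. So the gap in $\mathrm{OPT}$ is at least $\sqrt N/d^3=8\varepsilon\bar\Phi$. □

## 7 EXTENSION TO A SPARE CENTER AND TO RELATIVE ERROR

**A spare center.** The obstruction in Theorem 4 disappears if one additional center is allowed.

**Theorem 6.** *For every $F$, a sample from $\pi$ of size $O((dk\log(2k)+\log\frac1\delta)/\varepsilon^2)$ satisfies, with probability at least $1-\delta$,*
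$$|\phi_X(Q\cup\{\mu\})-\phi_C(Q\cup\{\mu\})|\le\varepsilon\Phi\quad\text{for all }|Q|\le k.$$
*It yields $k+1$ centers of cost at most $\mathrm{OPT}(X)+2\varepsilon\Phi$. After one more pass, it yields $k$ centers that are $(2\varepsilon+\frac2{k+1})$-accurate.*

*Proof.* Since $f_{Q\cup\{\mu\}}\le2$, the inequality follows from (6) with $i=1$ and $k+1$ centers. Minimizing over $Q$ on the sample gives the $k+1$ centers. If they have $k+1$ nonempty clusters $A_j$, then $\sum_j|A_j|D(\mu(A_j),\mu)\le\Phi$ by (1). Merging the two clusters with the smallest terms adds at most $2\Phi/(k+1)$ by (2). □

In particular, an exponent above $2$ can only appear for $\varepsilon=O(1/k)$.

**Relative error for KL.** Repairing centers also turns the Hellinger comparison of [6] into a $(1+\varepsilon)$ guarantee. Let $F(x)=\sum_lx_l\ln x_l$, $H(x,q)=\|\sqrt x-\sqrt q\|^2$ and $\lambda=9+4\ln n$. Write $\tilde\phi$ for the clustering cost under $\tilde D=\min\{D,\lambda H\}$.

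**Theorem 7.** *For every $Q$, the means $Q'$ of its $\tilde D$-clusters satisfy $\phi_X(Q')\le\tilde\phi_X(Q)\le\phi_X(Q)$. Moreover, there is an importance sampling distribution from which*
$$O\Big(\frac{k\lambda}{\varepsilon^2}\big(dk\log(2k)\log(k\lambda)+\log\tfrac1\delta\big)\Big)$$
*points preserve $\tilde\phi_X(Q)$ within a factor $1\pm\varepsilon$ for all $|Q|\le k$, with probability at least $1-\delta$.*

So minimizing $\tilde\phi$ on the sample and recomputing the means on $X$ gives cost $(1+O(\varepsilon))\mathrm{OPT}(X)$.

*Proof.* For scalars, $H\le D$ always holds. If $x\le4q$, then $D\le(x-q)^2/q\le9H$. If $x>4q$, then $x\le4H$.

Fix a cluster $T$ with center $q$, and let $S$ contain its points with $D>\lambda H$. Work in one coordinate. Let $s$ be the sum of the entries of $S$ that exceed $4q$, and put $q'=q+s/|T|$. Every entry satisfies $D(x,q')\le D(x,q)+s/|T|$. The entries counted in $s$ also satisfy $D(x,q')\le x\ln n+s/|T|$. Summing over points and coordinates gives
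$$I(T)\le\phi_{T\setminus S}(q)+\lambda\sum_{x\in S}H(x,q),$$
which proves the first claim.

Euclidean $k$-means has total sensitivity $O(k)$ [14, 17]. Applied to the points $\sqrt x$, this gives a distribution $\pi'$ with $H(x,Q)\le ck\,\pi'(x)\sum_{x'}H(x',Q)$ for all $|Q|\le k$. Since $H\le\tilde D\le\lambda H$, the functions $\tilde D(x,Q)/(ck\lambda\,\pi'(x)\tilde\phi_X(Q))$ lie in $[0,1]$ and have mean $1/(ck\lambda)$. Center sets of cost zero are preserved trivially.

The subgraphs $\{(x,t)\}$ of these functions are intersections of $2k$ halfspaces in the variables $(x,\sqrt x,F(x),t\pi'(x))$. So their pseudo-dimension is $O(dk\log(2k))$. Apply Theorem 3 with $\nu=1/(ck\lambda)$ and $\alpha=\varepsilon/4$. □

## 8 CONCLUSION

Whether a Bregman divergence admits small lightweight summaries depends on how much a light point can raise the cost of a cluster. The contamination exponent measures this and determines the optimal power of $1/\varepsilon$. Whenever polynomial communication is possible, sampling by divergence from the mean attains that power after one repair pass. We have not determined the optimal dependence on $d$ and $k$, and we have not treated soft clustering.

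## REFERENCES

[1] M. Ackermann, J. Blömer. Coresets and approximate clustering for Bregman divergences. SODA 2009.

[2] O. Bachem, M. Lucic, A. Krause. Scalable $k$-means clustering via lightweight coresets. KDD 2018. arXiv:1702.08248.

[3] A. Banerjee, S. Merugu, I. Dhillon, J. Ghosh. Clustering with Bregman divergences. JMLR, 2005.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.

[5] C. Brécheteau, A. Fischer, C. Levrard. Robust Bregman clustering. Annals of Statistics, 2021.

[6] K. Chaudhuri, A. McGregor. Finding metric structure in information theoretic clustering. COLT 2008.

[7] J. Chen, H. Sun, D. Woodruff, Q. Zhang. Communication-optimal distributed clustering. NIPS 2016.

[8] R. Chhaya, J. Choudhari, A. Dasgupta, S. Shit. Online coresets for clustering with Bregman divergences. arXiv:2012.06522.

[9] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. STOC 2022.

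[10] C. Cortes, S. Greenberg, M. Mohri. Relative deviation learning bounds and generalization with unbounded loss functions. Annals of Mathematics and Artificial Intelligence, 2019.

[11] D. Feldman, M. Langberg. A unified framework for approximating and clustering data. STOC 2011.

[12] D. Feldman, M. Schmidt, C. Sohler. Turning big data into tiny data. arXiv:1807.04518.

[13] S. Har-Peled. No coreset, no cry. FSTTCS 2004.

[14] M. Langberg, L. Schulman. Universal $\varepsilon$-approximators for integrals. SODA 2010.

[15] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. JCSS, 2001.

[16] Y. Li, R. Wang, D. Woodruff. Tight bounds for the subspace sketch problem with applications. SODA 2020.

[17] M. Lucic, O. Bachem, A. Krause. Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. AISTATS 2016.

[18] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

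[19] A. Razborov. On the distributional complexity of disjointness. Theoretical Computer Science, 1992.
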